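\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rV}{\mathrm{Var}}
\newcommand{\rC}{\mathrm{Cov}}

\begin{document}

\title{The Multinomial Allocation Model with Unknown Box Loads:\\ A Threshold for Variance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ balls be thrown independently into boxes with unknown probabilities, none exceeding $1/2$. Let $S$ be a sum over the boxes of scores that depend on the content of the box and are bounded by one, for example an occupancy count. For $1\le u_n\le n$, we show that $\rV[S]$ can be estimated from a single allocation with vanishing relative error, uniformly over all such models with $\rV[S]\ge u_n$, if and only if $\ln u_n/\sqrt{\ln n}\to\infty$. Above this threshold the studentized statistic is asymptotically normal, and for $u_n$ up to a small power of $n$ the optimal worst-case relative error is $\exp(-\Theta(\ln^2u_n/\ln n))$. The upper bound extends to scores of polynomial growth under a condition of Lyapunov type.
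\end{abstract}

\section{Introduction}

In the \textit{multinomial allocation model} \cite{KSC}, each of $n$ independent balls falls into box $k$ with probability $q_k$, $k=1,\ldots,N$. Let $Z_k$ be the number of balls in box $k$, let $\hat N_r$ count the boxes with $Z_k=r$, and put $\hat q_r=\hat N_r/N$. We do not order the probabilities $q_k$, and we allow some of them to vanish.

Call $\lambda_k=nq_k$ the load of box $k$. Following Sagitov \cite{S}, denote by $\xi$ the load of a uniformly chosen box, and write
\[
\alpha=\frac nN,\qquad \beta=\max_k\lambda_k,\qquad p_r(x)=\frac{x^r}{r!}e^{-x}.
\]
The variance formula of Kolchin, Sevastyanov, and Chistyakov then reads as follows.

\begin{theoremA}[\cite{KSC}, in the form given in \cite{S}]
If $C_1\le\alpha\le\beta\le C_2$ for positive constants $C_1,C_2$, then for fixed $r$,
\[
\rV[\hat q_r]=n^{-1}\alpha\,\rE[p_r(\xi)(1-p_r(\xi))]-n^{-1}\big(\rE[p_r(\xi)(\xi-r)]\big)^2+O(n^{-2}).
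\]
\end{theoremA}

The paper \cite{S} studies the remainder outside this central region. Normal approximation has also been carried well beyond it, for occupancy counts \cite{HJ,Ba} and for general \textit{separable statistics} \cite{Ho,Mo,MJM},
\[
S=\sum_{k=1}^Ng_k(Z_k),
\]
where the \textit{scores} $g_k$ are given functions on the non-negative integers.

To turn such results into a confidence interval for $\rE[S]$, one needs the value of the variance. In applications the law of $\xi$ is unknown and only one allocation is observed. The term $\rE[p_r(\xi)]$ in Theorem~A is estimated by $\hat q_r$, but
\[
\rE[p_r(\xi)^2]=\binom{2r}{r}4^{-r}\,\rE[p_{2r}(2\xi)]
\]
refers to an allocation of $2n$ balls. The jackknife does not solve the problem. It overweights the higher components of the Hoeffding decomposition \cite{ES}, and these are not negligible even in the central region.

Studentized limit theorems are known for the errors of Turing's estimator \cite{Es,ZZ} and, more recently, of the Good--Toulmin and other linear predictors \cite{Er}. For the first two, the Poissonized error has mean zero in every box, so no squared mean has to be estimated. The minimax theory of extrapolation to larger samples \cite{OSW,PW} measures additive errors on the scale of $n$, whereas studentization calls for a small relative error. In another problem, that of the missing mass, relative consistency for all distributions is impossible \cite{MO}.

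The next section determines when the variance of a separable statistic with bounded scores can be learned from the data. It is not enough that the variance tends to infinity.

\section{Main result}

Let $Y_k$ be independent Poisson variables with means $\lambda_k$, and define
\[
b=n^{-1}\sum_k\rC[g_k(Y_k),Y_k],\qquad v_k=\rV[g_k(Y_k)-bY_k],\qquad \sigma^2=\sum_kv_k=\sum_k\rV[g_k(Y_k)]-nb^2.
\]
For $S=\hat N_r$, the ratio $\sigma^2/N^2$ is the leading term in Theorem~A. With $\mu_4$ denoting the fourth central moment, put
\[
\kappa_k=\min_{\theta\in\mathbb R}\Big\{\mu_4\big[g_k(Y_k)-(b+\theta)Y_k\big]+\theta^4\lambda_k\Big\},\qquad K=\sum_k\kappa_k,\qquad \Lambda=\frac{\sigma^4}{K}.
\]
We regard $\Lambda$ as the effective number of contributions to $S$. Taking $\theta=0$ shows that $1/\Lambda$ is at most the usual Lyapunov ratio of order four.

An \textit{estimator} may use the scores, the counts $Z_k$, and additional randomization, but not the probabilities $q_k$.

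\begin{theorem}\label{tm1}
Fix $a\ge0$. There are constants $c,C>0$, depending only on $a$, such that for $n\ge3$ and $e^{C\sqrt{\ln n}}\le u\le n$ the estimator $\hat V_u$ defined in \eqref{est} has the following property. Whenever $\sigma>0$ and
\begin{equation}\label{cond}
\max_kq_k\le\tfrac12,\qquad |g_k(j)|\le\sigma(n+j)^a\ \text{ for all }k,j,\qquad \Lambda\ge u,
\end{equation}
we have
\begin{equation}\label{upper}
\rP\left(\left|\frac{\hat V_u}{\rV[S]}-1\right|>C\exp\Big(-c\,\frac{\ln^2u}{\ln n}\Big)\right)\le Cu^{-1/8}.
\end{equation}
\end{theorem}

For scores bounded by one, $\Lambda\ge\sqrt{\rV[S]}$ as soon as $\rV[S]\ge\ln^8n$ and $n$ is large, by Lemma~\ref{Lb}. The next theorem therefore shows that the exponent in \eqref{upper} has the right order. Loads of logarithmic size already produce the obstruction.

\begin{theorem}\label{tm2}
There are absolute constants $c,C>0$ with the following property. Let
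\[
N=n,\qquad r=\lfloor\tfrac1{20}\ln n\rfloor,\qquad S=\sum_{j>r}\hat N_j,\qquad 1\le u_n\le n^c.
\]
Suppose that an estimator $\hat V$ satisfies $\rP(|\hat V/\rV[S]-1|\le\epsilon_n)\ge2/3$ for all $(q_k)$ with $\beta\le10\ln n$ and $\rV[S]\ge u_n$. Then, for all large $n$,
\begin{equation}\label{lower}
\epsilon_n\ge c\exp\Big(-C\,\frac{\ln^2u_n}{\ln n}\Big).
\end{equation}
If $\ln u_n/\sqrt{\ln n}\to0$, then $\liminf\epsilon_n\ge1$, which is the error of the trivial estimator $\hat V=0$.
\end{theorem}

\begin{corollary}\label{coro}
For $1\le u_n\le n$, let $\mathcal M_n$ consist of all choices of $N$, $(q_k)$, and $(g_k)$ with $\max_kq_k\le1/2$, $|g_k|\le1$, and $\rV[S]\ge u_n$. An estimator such that $\hat V/\rV[S]\to1$ in probability, uniformly over $\mathcal M_n$, exists if and only if
\begin{equation}\label{thr}
\ln u_n/\sqrt{\ln n}\to\infty.
\end{equation}
In this case,
\begin{equation}\label{stud}
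(S-\rE[S])/\sqrt{\hat V}\ \Rightarrow\ \mathcal N(0,1)\quad\text{uniformly over }\mathcal M_n.
\end{equation}
If $\ln u_n/\sqrt{\ln n}\to0$, then no estimator satisfies \eqref{stud}.
\end{corollary}

Under \eqref{thr}, the usual normal interval based on $\hat V$ thus has asymptotically exact coverage of $\rE[S]$. The remarks in Section~\ref{PC} show that $u_n$ need not be known, and treat covariance matrices.

The threshold is sharp for the class $\mathcal M_n$. We do not claim that it is necessary for each individual statistic, such as $\hat N_r$ with fixed $r$. The constants in the exponents of \eqref{upper} and \eqref{lower} do not match, and those in the estimator have not been tuned for practical use.

\vspace{2mm}
\noindent\textbf{Example.}
The empirical entropy corresponds to the unbounded scores $g_k(j)=j\ln j$. Here $|b|\le C\ln n$. For $\lambda_k<1$ we have $\rE[g_k(Y_k)^4]\le C\lambda_k$, and for $\lambda_k\ge1$ we can use
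\[
0\le j\ln(j/\lambda_k)-j+\lambda_k\le(j-\lambda_k)^2/\lambda_k.
\]
In both cases $\kappa_k\le C\lambda_k\ln^4n$, so that $K\le Cn\ln^4n$. If $\max_kq_k\le1/2$ and $\sigma^2\ge n^{1/2+\epsilon}$ for a fixed $\epsilon\in(0,1/2]$, then Theorem~\ref{tm1} applies with $u=n^\epsilon$. The relative error is then bounded by a negative power of $n$.

\vspace{2mm}
The estimator rests on two steps. First, the variance is recovered from the squared differences between pairs of allocations that share almost all their balls. This uses the Poisson chaos expansion, as do the variance identities of \cite{HP}, and a polynomial modelled on the small-error search algorithm of Buhrman, Cleve, de Wolf, and Zalka \cite{BCWZ}. Second, such a pair requires slightly more than $n$ balls, and we supply them by a signed kernel that reproduces the larger Poisson law in \textit{relative} error. For small counts this is the kernel of Good and Toulmin \cite{GT}. For large counts we let the balls branch and extrapolate the extra noise to zero, in the spirit of simulation-extrapolation \cite{CS}. Theorem~\ref{tm2} uses two priors obtained by duality, as in \cite{WY,PW}.

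\section{Auxiliary results}

Write $\ell=\ln n$ and $\iota(j)=j$. The positive constants $c,C$ may change from line to line. They are absolute, except in Lemma~\ref{Lk} and Section~\ref{P1}, where they may depend on $A$ and $a$. Boxes of load zero are ignored.

Adding a constant to a score, or the same multiple of $\iota$ to all scores, shifts $S$ by a constant and preserves $v_k$ and $\kappa_k$. We can therefore pass to \textit{reduced} scores, for which $b=0$ and $\rE[g_k(Y_k)]=0$. These have the form
\begin{equation}\label{dec}
g_k(j)=f_k(j)+\theta_k(j-\lambda_k),\qquad \|f_k\|_4^4+\theta_k^4\lambda_k=\kappa_k,
\end{equation}
where the norms refer to the law of $Y_k$. Since $\|Y_k-\lambda_k\|_4^4=3\lambda_k^2+\lambda_k$ and $|\theta_k|\sqrt{\lambda_k}\le\sqrt{v_k}+\|f_k\|_2$,
\begin{equation}\label{lin}
\|\theta_k(Y_k-\lambda_k)\|_4\le C\big(\sqrt{v_k}+\kappa_k^{1/4}\big).
\end{equation}

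The first four lemmas are of classical type; compare \cite{BR} for Lemma~\ref{Ld} and \cite{Ho,Mo,HJ} for Lemmas~\ref{Lv} and~\ref{Lc}. We prove them in the generality needed here.

\begin{lemma}\label{Ld}
Let $B$ be a set of boxes of total probability $q_B<1$, and let $T$ be the total count in $B$. The density of $(Z_k)_{k\in B}$ with respect to $(Y_k)_{k\in B}$ is
\[
\frac{p_{n-T}(n-nq_B)}{p_n(n)}\le\frac1{1-q_B},
\]
where $p_j=0$ for $j<0$. In particular, the total variation distance between the two laws is at most $q_B$.
\end{lemma}

\begin{proof}
The formula holds because $(Z_k)$ has the law of $(Y_k)$ given $\sum_kY_k=n$. The bound holds because $x\max_jp_j(x)=xp_{\lfloor x\rfloor}(x)$ increases with $x$.
\end{proof}

\begin{lemma}\label{Lv}
If $\max_kq_k\le1/2$, then $|\rV[S]-\sigma^2|\le C(\sigma K^{1/4}+K^{1/2})$.
\end{lemma}

\begin{proof}
Take reduced scores and put $t_k=q_k/(1-q_k)$, so that $t_k\le1$ and $\sum_kt_k\le2$. Standardize the $n$ indicators whose sum is $Z_k$, and let $e_{ks}$ be their elementary symmetric polynomial of degree $s$, divided by $\binom ns^{1/2}$. These are the orthonormal polynomials in $Z_k$. By independence of the balls,
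\[
\rE[e_{ks}e_{ls'}]=1_{\{s=s'\}}(-\sqrt{t_kt_l})^s,\qquad k\ne l.
\]
Expanding $g_k(Z_k)=\sum_sa_{ks}e_{ks}$, we get
\begin{equation}\label{hoef}
\rV[S]=\sum_k\big(\rV[g_k(Z_k)]+t_ka_{k1}^2\big)-\Big(\sum_k\sqrt{t_k}\,a_{k1}\Big)^2+\sum_{k\ne l}\sum_{s\ge2}(-\sqrt{t_kt_l})^sa_{ks}a_{ls}.
\end{equation}
By Lemma~\ref{Ld}, $\sum_{s\ge2}a_{ks}^2\le\rV[f_k(Z_k)]\le2\sqrt{\kappa_k}$. Hence the last term of \eqref{hoef} is at most $8\sqrt K$ in absolute value.

Put $d_k=\rC[f_k(Y_k),Y_k]$ and $\tilde d_k=\rC[f_k(Z_k),Z_k]/(1-q_k)$. Direct calculation gives
\begin{align*}
\sqrt{t_k}\,a_{k1}&=n^{-1/2}(\theta_k\lambda_k+\tilde d_k),\\
\rV[g_k(Z_k)]+t_ka_{k1}^2&=\theta_k^2\lambda_k+2\theta_k\tilde d_k+\rV[f_k(Z_k)]+n^{-1}\tilde d_k^{\,2},\\
v_k&=\theta_k^2\lambda_k+2\theta_kd_k+\rV[f_k(Y_k)],
\end{align*}
and $n^{-1}\tilde d_k^{\,2}\le Cq_k\sqrt{\kappa_k}$. By Lemma~\ref{Ld}, the $\chi^2$-divergence of $Z_k$ from $Y_k$ is at most $2q_k$. Thus the covariances of two functions $\phi,\psi$ under the two laws differ by at most $C\sqrt{q_k}\|\phi\|_4\|\psi\|_4$. In particular,
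\[
|\tilde d_k-d_k|\le C\sqrt{q_k}\,\kappa_k^{1/4}\|Y_k-\lambda_k\|_4.
\]
In view of \eqref{lin}, the first sum in \eqref{hoef} differs from $\sigma^2$ by at most
\[
C\sum_k\sqrt{q_k}\big(\kappa_k^{1/4}\sqrt{v_k}+\sqrt{\kappa_k}\big)\le C(\sigma K^{1/4}+K^{1/2}).
\]
Finally, $\sum_k(\theta_k\lambda_k+d_k)=nb=0$, so H\"older's inequality yields
\[
\Big|\sum_k\sqrt{t_k}\,a_{k1}\Big|\le n^{-1/2}\sum_k|\tilde d_k-d_k|\le C\sum_k(q_k+q_k^{3/4})\kappa_k^{1/4}\le CK^{1/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lb}
Let $|g_k|\le1$, $\max_kq_k\le1/2$, and $\max(\sigma^2,\rV[S])\ge\ell^8$. Then, for $n$ larger than an absolute constant,
\[
\sigma^2\ge c\ell^8,\qquad |\rV[S]/\sigma^2-1|\le C\sigma^{-3/8},\qquad \Lambda\ge\sqrt{\rV[S]}.
\]
\end{lemma}

\begin{proof}
Since $\rC[g_k(Y_k),Y_k]=\lambda_k\rE[g_k(Y_k+1)-g_k(Y_k)]$, we have $|b|\le2$. If $b^2\lambda_k\ge4$, then $v_k\ge b^2\lambda_k/4$, and the choice $\theta=-b$ gives $\kappa_k\le4+4b^2\lambda_k\le20v_k$.

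If $b^2\lambda_k<4$, take $\theta=0$. Let $U$ be the centered version of $g_k(Y_k)-bY_k$, and put $W=b(Y_k-\lambda_k)$. Then $|U|\le2+|W|$. Considering $|W|\le8\ell$ and $|W|>8\ell$ separately, we find
\[
U^4\le C\ell^2U^2+Cn^{-1}(\cosh(W/2)-1).
\]
Moreover, $\rE[\cosh(W/2)]-1\le e^{b^2\lambda_k/4}-1\le2\lambda_k$.

Summing over $k$ gives $K\le C(\ell^2\sigma^2+1)$. Lemma~\ref{Lv} now implies $\rV[S]\le C(\sigma^2+\ell^2)$, whence $\sigma^2\ge c\ell^8$ and $\Lambda\ge c\sigma^{3/2}$. A second application of Lemma~\ref{Lv} finishes the proof.
\end{proof}

\begin{lemma}\label{Lc}
If $\max_kq_k\le1/2$ and $\Lambda\to\infty$ as $n\to\infty$, then $(S-\rE[S])/\sqrt{\rV[S]}\Rightarrow\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Take reduced scores with $\sigma=1$. Then $K\to0$, and $\rV[S]\to1$ by Lemma~\ref{Lv}. At most $2K^{-1/8}$ boxes have $q_k+v_k>K^{1/8}$. Deleting $f_k$ from their scores changes both $S$ and its Poisson version by $O(K^{1/8})$ in $L^2$. These boxes now have linear scores, so we may split each of them into many equal boxes without changing the statistic. For the other boxes, $\|g_k\|_4^4\le C(v_k^2+\kappa_k)$ by \eqref{lin}. We may therefore assume that
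\[
\max_kq_k\to0,\qquad\sum_k\|g_k\|_2^2\to1,\qquad\sum_k\|g_k\|_4^4\to0,\qquad\rV[S]\to1.
\]

Fix $\eta$ such that $1/\eta\ge3$ is an integer. Partition the boxes into $1/\eta$ groups, each of probability $\eta+o(1)$. One group $B$ has $\sum_{k\in B}\|g_k\|_2^2\le\eta+o(1)$. Write $S=S_B+S'$, where $S_B$ is the contribution of $B$. By Lemma~\ref{Ld}, $\rE[S_B^2]\le2\eta+o(1)$.

Let $\zeta$ be the total count outside $B$, centered and divided by $\sqrt n$. Under the Poisson law, $(S',\zeta)$ has bounded fourth moments and, by Lyapunov's theorem, centered Gaussian limits along subsequences. By Lemma~\ref{Ld} and the local limit theorem, the multinomial law of the counts outside $B$ has density $\eta^{-1/2}e^{-\zeta^2/(2\eta)}+o(1)$, uniformly in $\zeta$. Hence, under the multinomial law too, $S'$ converges along these subsequences to a centered normal law, together with its first two moments. The limiting standard deviation is within $\sqrt{2\eta}$ of $1$. Now let $\eta\to0$.
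\end{proof}

For $0\le\epsilon\le1$, distribute $j$ balls independently among three classes with probabilities proportional to $1-\epsilon,\epsilon,\epsilon$. With $U_0,U_1,U_2$ denoting the class sizes, put
\[
\gamma_\epsilon[g](j)=\tfrac12\rE\big[(g(U_0+U_1)-g(U_0+U_2))^2\big].
\]
Note that $\gamma_\epsilon[g](0)=0$ and $\gamma_\epsilon[\iota](j)=j\epsilon/(1+\epsilon)$.

\begin{lemma}\label{Lm}
Let $Y$ be Poisson with mean $\lambda$, and let $\hat g_s$ be the coefficients of a square integrable $g(Y)$ in the orthonormal Charlier polynomials. Then
\[
\sum_jp_j((1+\epsilon)\lambda)\,\gamma_\epsilon[g](j)=\sum_{s\ge1}\big(1-(1-\epsilon)^s\big)\hat g_s^2\le\rV[g(Y)].
\]
\end{lemma}

\begin{proof}
If the number of balls is Poisson with mean $(1+\epsilon)\lambda$, then $U_0,U_1,U_2$ are independent Poisson variables, and both $U_0+U_1$ and $U_0+U_2$ have the law of $Y$. The generating function $G_x(j)=(1+x)^je^{-\lambda x}$ of the Charlier polynomials satisfies
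\[
\rE[G_x(U_0+U_1)G_y(U_0+U_2)]=e^{(1-\epsilon)\lambda xy}.
\]
So polynomials of different degrees are uncorrelated, and those of degree $s$ have correlation $(1-\epsilon)^s$.
\end{proof}

\begin{lemma}\label{Lp}
Let $D$ be an integer with $10\sqrt\ell\le D\le\ell$, and put $x_s=(1-1/\ell)^s$. There is a polynomial $Q(x)=\sum_{i=0}^D\omega_ix^i$ such that
\[
Q(1)=1,\qquad \sup_{s\ge1}|Q(x_s)|\le2e^{-cD^2/\ell},\qquad \sum_i|\omega_i|\le e^{3D}.
\]
\end{lemma}

\begin{proof}
Put $s_0=\lfloor D^2/(100\ell)\rfloor$. For $1\le s\le s_0$, let $d_s=\lceil2\sqrt{\ell/s}\rceil$. Then
\[
1-\cos\frac{\pi}{2d_s}\le\frac s{2\ell}\le1-x_s,\qquad\text{so that}\qquad \rho_s:=\frac{1-\cos(\pi/(2d_s))}{1-x_s}\le1.
\]
With $T_d$ denoting the Chebyshev polynomials and $d=\lfloor D/3\rfloor$, define
\[
Q(x)=\frac{T_d(x/x_{s_0})}{T_d(1/x_{s_0})}\prod_{s=1}^{s_0}T_{d_s}\big(1-\rho_s(1-x)\big).
\]
Its degree is at most $D/3+6\sqrt{\ell s_0}\le D$. Every factor equals $1$ at $x=1$ and is bounded by $1$ on $[0,1]$. For $s\le s_0$ we have $Q(x_s)=0$, while for $s>s_0$,
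\[
|Q(x_s)|\le1/T_d(1+s_0/\ell)\le2\big(1+\sqrt{2s_0/\ell}\big)^{-d}\le2e^{-cD^2/\ell}.
\]
By Bernstein's bound on the growth of polynomials, $|Q|\le6^D$ on the unit circle. Hence $\sum_i|\omega_i|\le(D+1)6^D\le e^{3D}$.
\end{proof}

The next lemma is the main tool. It enlarges a Poisson sample by a factor $m$, with a small relative error in almost all point probabilities, simultaneously for all loads.

\begin{lemma}\label{Lk}
Fix $A\ge1$ and let $n$ be large. Let $D$ be an integer with $\sqrt\ell\le D\le\ell/2000$, and let $1\le m\le1+3D/\ell$. There is a real kernel $H(x,j)$ on the non-negative integers, vanishing for $j>2x$, such that
\begin{equation}\label{H1}
\sum_j|H(x,j)|\le e^{CD},\qquad\Big|\sum_jjH(x,j)-mx\Big|\le e^{CD}1_{\{x\ge1\}}.
\end{equation}
Moreover, if $0<\mu\le2n$ and $Y$ is Poisson with mean $\mu/m$, then
\begin{equation}\label{H2}
\big|\rE[H(Y,j)]-p_j(\mu)\big|\le e^{-4D}p_j(\mu)+\varepsilon_j,\qquad \rE\big[|H(Y,j)|\big]\le e^{CD}p_j(\mu)+\varepsilon_j,
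\end{equation}
where the numbers $\varepsilon_j=\varepsilon_j(\mu)\ge0$ satisfy $\sum_j(n+j)^A\varepsilon_j\le\mu$.
\end{lemma}

\begin{proof}
Let $B$ be a large integer depending on $A$, and put
\[
\delta=3D/\ell,\qquad J=B\ell,\qquad R=30BD=10\delta J.
\]
For $R\le s\le2R$, let $\tau_s=s\delta/R$. The Lagrange weights for extrapolation from these nodes to $0$ are $w_s=\prod_{s'\ne s}s'/(s'-s)$. They satisfy $\sum_sw_s=1$ and
\[
\sum_s|w_s|\le\sum_s\frac{(2R)^R}{(s-R)!\,(2R-s)!}\le(4e)^R\le e^{72BD}\le e^{J/16}.
\]
For $\delta\le\tau\le2\delta$, the polynomial $\phi_\tau(z)=1+m(z-1)+m\tau(z-1)^2$ is the generating function of an offspring law on $\{0,1,2\}$ with mean $m$. Define
\[
H(x,j)=\begin{cases}\binom xjm^j(1-m)^{x-j}1_{\{j\le x\}},&j\le J,\\[1mm] \sum_sw_s\,[z^j]\,\phi_{\tau_s}(z)^x,&j>J.\end{cases}
\]
Comparison with the binomial law of parameter $2-m$ gives
\[
\sum_{j\le J}|H(x,j)|\le\big(m/(2-m)\big)^J\le e^{3\delta J},
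\]
and the first bound in \eqref{H1} follows. If the second line of the definition were used for all $j$, the first moment would be exactly $mx$. Changing the terms with $j\le J$ alters it by at most $Je^{CD}$, and not at all when $x=0$. Since $D\ge\sqrt\ell$, this proves \eqref{H1}.

We verify \eqref{H2} in three ranges of $j$.

\textit{Case $j\le J$.} Summing the exponential series gives
\[
\rE[H(Y,j)]=p_j(\mu),\qquad\rE\big[|H(Y,j)|\big]\le e^{2\delta\mu}p_j(\mu).
\]
If $\mu\le4J$, take $\varepsilon_j=0$. Otherwise take $\varepsilon_j=e^{2\delta\mu}p_j(\mu)$, so that $\sum_{j\le J}\varepsilon_j\le e^{2\delta\mu}2^Je^{-\mu/2}\le e^{-J}\le\mu e^{-J}$.

For $j>J$, we have $\rE[H(Y,j)]=\sum_sw_s\pi_j(\tau_s)$ and $\rE[|H(Y,j)|]\le\sum_s|w_s|\pi_j(\tau_s)$, where
\[
\pi_j(\tau)=[z^j]\exp\big(\mu(z-1)+\tau\mu(z-1)^2\big)
\]
is an entire function with $\pi_j(0)=p_j(\mu)$. For $z=\rho e^{it}$ and complex $\tau$ with $|\tau|\le1/8$,
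\begin{equation}\label{circ}
\mathrm{Re}\big((z-1)+\tau(z-1)^2\big)\le\rho-1+|\tau|(\rho-1)^2-\tfrac34\rho(1-\cos t).
\end{equation}
Cauchy's formula with $\rho=j/\mu$, followed by Stirling's formula, gives
\begin{equation}\label{pij}
|\pi_j(\tau)|\le Cj^{-1/2}(\mu/j)^je^{j-\mu}e^{|\tau|\chi_j}\le Cp_j(\mu)e^{|\tau|\chi_j},\qquad\chi_j=(j-\mu)^2/\mu.
\end{equation}

\textit{Case $j>J$ and $\chi_j\le J$.} By Hermite's interpolation formula and \eqref{pij},
\[
\Big|\pi_j(0)-\sum_sw_s\pi_j(\tau_s)\Big|=\left|\frac1{2\pi i}\oint_{|\tau|=10\delta}\pi_j(\tau)\prod_s\frac{\tau_s}{\tau_s-\tau}\,\frac{d\tau}\tau\right|\le C4^{-R}e^{R}p_j(\mu)\le e^{-4D}p_j(\mu).
\]
The second bound in \eqref{H2} also follows from \eqref{pij}. Thus we can take $\varepsilon_j=0$.

\textit{Case $j>J$ and $\chi_j>J$.} Both bounds hold with $\varepsilon_j=2e^{J/16}\max_{|\tau|\le1/8}|\pi_j(\tau)|$. If $j\le4\mu$, then $p_j(\mu)\le e^{-\chi_j/4}$ by Bernstein's inequality, so \eqref{pij} gives $\varepsilon_j\le Ce^{-J/16}$. There are at most $4\mu$ such $j$, all at most $8n$. If $j>4\mu$, we apply Cauchy's estimate on $|z|=2$ to the generating function minus $1$. By \eqref{circ} and the inequality $|e^w-1|\le|w|\max(1,e^{\mathrm{Re}\,w})$,
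\[
|\pi_j(\tau)|\le5\mu e^{9\mu/8}2^{-j}\le5\mu e^{-j/3}.
\]

Altogether, $\sum_j(n+j)^A\varepsilon_j\le C\mu n^Ae^{-J/16}$. This is at most $\mu$ if $B\ge16(A+1)$ and $n$ is large.
\end{proof}

The last lemma serves Theorem~\ref{tm2}. For large $r$, put
\[
F(x)=\sum_{j>r}p_j(x),\qquad v(x)=F(x)(1-F(x)),\qquad I=[r/2,2r].
\]
Then $F'=p_r$. Bounding the tail $F$ for $x<r$, and the tail $1-F$ for $x>r$, by a geometric series gives $v(x)/p_r(x)\le x/|x-r|$. Also, $v\ge\frac12\min(p_r,p_{r+1})$, and $p_r(x)\ge c/\sqrt r$ when $|x-r|\le\sqrt r$. Hence
\begin{equation}\label{mills}
\frac1{32}\le\frac{v(x)}{p_r(x)}\le\frac{Cr}{\sqrt r+|x-r|},\qquad r/8\le x\le8r.
\end{equation}

\begin{lemma}\label{La}
Let $\Delta$ be the distance in $C(I)$ from the constant $1$ to the linear span of the functions $p_j/v$, $|j-r|\le d$. If $r$ is large and $1\le d\le cr$, then
\[
\Delta\ge1-C(d^2/r)^{1/4}\qquad\text{and}\qquad\Delta\ge ce^{-Cd^2/r}.
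\]
\end{lemma}

\begin{proof}
Put $\tau=d/\sqrt r$ and use the variable $z=(x-r)/\sqrt r$. Let
\[
\varphi(z)=\sqrt r\,p_r(x),\qquad G(z)=v(x)/\varphi(z).
\]
We have $G(0)\ge c$, and $G(z)\le C/(1+|z|)$ for $x\in I$ by \eqref{mills}. A best approximation provides a function $P(z)=\sum_{|i|\le d}a_i(x/r)^i$ with $|P-G|\le\Delta G$ for $x\in I$. As $\Delta\le1$, we have $|P|\le C$ there.

Bernstein's bound for the polynomial $(x/r)^dP$ gives $|P|\le Ce^{Cd}$ in the disc $|z|\le\sqrt r/2$. The two-constants theorem in its upper and lower halves improves this to
\begin{equation}\label{Pg}
|P(z)|\le Ce^{C\tau|\mathrm{Im}\,z|},\qquad|z|\le\sqrt r/4.
\end{equation}
Cauchy's estimate with radius $1/(8\tau)$ now gives $|P'(z)|\le C\tau$ for real $|z|\le\sqrt r/8$. Since $\tau^{-1/2}\le r^{1/4}$,
\[
(1-\Delta)G(0)\le P(0)\le P(\tau^{-1/2})+C\sqrt\tau\le2G(\tau^{-1/2})+C\sqrt\tau\le C\sqrt\tau.
\]
This is the first assertion.

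For the second, write $\varphi(z)=\varphi(0)(1+z/\sqrt r)^re^{-z\sqrt r}$, where $c\le\varphi(0)\le1$. For $|z|\le\sqrt r/4$, this gives $|\ln(\varphi(z)/\varphi(0))|\le|z|^2$. As $dF/dz=\varphi$, it follows that $|G(z)|\le Ce^{4|z|^2}$. Differentiating $G=F(1-F)/\varphi$ twice, we obtain
\[
2\varphi(z)=-G''(z)+\Big(\frac{zG(z)}{1+z/\sqrt r}\Big)'.
\]
Let $2\le y\le\sqrt r/8$. Since $|\varphi(iy)|\ge ce^{y^2/4}$, Cauchy's estimates show that $|G(z_1)|\ge cy^{-1}e^{y^2/4}$ at some point $z_1$ with $|z_1-iy|\le1$.

Take $y=C_1(1+\tau)$ with a large constant $C_1$, which is admissible when $d/r$ is small enough. Then $|G(z_1)-P(z_1)|\ge1$ by \eqref{Pg}. In the upper half-disc of radius $2y$, we have $|G-P|\le e^{Cy^2}$, and on its diameter $|G-P|\le C\Delta$. The harmonic measure of the diameter at $z_1$ is at least an absolute constant $c_1>0$. Thus either $C\Delta\ge1$, or the two-constants theorem gives $1\le(C\Delta)^{c_1}e^{Cy^2}$. In both cases the second assertion follows.
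\end{proof}

\section{Proof of Theorem \ref{tm1}}\label{P1}

\subsection*{The estimator}

Let $D=\lfloor c_0\ln u\rfloor$, where $c_0=c_0(a)\le1/2000$ is small. If the constant $C$ in the theorem is large enough, then $n$ is large and $10\sqrt\ell\le D\le\ell/2000$. For $1\le i\le D$, put
\[
\epsilon_i=1-(1-1/\ell)^i,\qquad m_i=(1+\epsilon_i)(1+1/\ell)\le1+3D/\ell.
\]
Let $H_i$ be the kernel of Lemma~\ref{Lk} with $m=m_i$ and $A=4a+10$. With the coefficients $\omega_i$ of Lemma~\ref{Lp}, define
\[
h[g](x)=\sum_{i=1}^D\omega_i\sum_jH_i(x,j)\,\gamma_{\epsilon_i}[g](j).
\]

Draw a Poisson number $n'$ with mean $n/(1+1/\ell)$, and keep a uniformly chosen subset of $\min(n',n)$ balls. Let $Y'_k$ be the number of kept balls in box $k$, and put
\[
\hat W(g)=\sum_kh[g_k](Y_k').
\]
Empty boxes contribute nothing, so $N$ need not be known. The function $\hat W$ is a quadratic form in the family $g=(g_k)$, and we denote its bilinear form by the same letter. With $\iota$ standing for the family in which all scores equal $\iota$, set
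\begin{equation}\label{est}
\hat V_u=\min_{t\in\mathbb R}\hat W(g-t\iota)=\hat W(g)-\frac{\hat W(g,\iota)^2}{\hat W(\iota)}
\end{equation}
if $\hat W(\iota)>0$, and $\hat V_u=0$ otherwise.

Since $\rP(n'>n)\le C\ell^2/n$, we may treat the $Y'_k$ as independent Poisson variables with means $\lambda_k/(1+1/\ell)$. The ratio $\hat V_u/\rV[S]$ is unchanged by reducing and rescaling the scores. We therefore assume \eqref{dec} and $\sigma=1$, so that $K\le1/u$.

Fix $t\in\{-1,0,1\}$ and put
\[
g_k^t=g_k-tn^{-1/2}\iota,\quad\theta_k^t=\theta_k-tn^{-1/2},\quad v_k^t=\rV[g_k^t(Y_k)],\quad\kappa_k^t=\|f_k\|_4^4+(\theta_k^t)^4\lambda_k.
\]
The bound \eqref{lin} holds for these quantities too, and
\begin{equation}\label{sums}
\sum_kv_k^t=1+t^2,\qquad\sum_k\kappa_k^t\le8K+8/n\le16/u.
\end{equation}

By \eqref{cond}, the slope removed in the reduction is $O(n^a)$. Hence $|g_k^t(j)|\le C(n+j)^{a+1}$. Also,
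\[
\theta_k^4\lambda_k\le\kappa_k\le16\,\rE[(g_k(Y_k)-g_k(0))^4]\le C\lambda_kn^{4a+4},
\]
so that $|\theta_k^t|\le Cn^{a+1}$. The functions $\gamma_{\epsilon_i}[g_k^t]$ and $(\theta_k^t)^2\gamma_{\epsilon_i}[\iota]$, and their squares, are therefore bounded by $C(n+j)^{A-4}$. Below we apply \eqref{H2} with $\mu=(1+\epsilon_i)\lambda_k$. Summed against any of these functions, the terms $\varepsilon_j$ contribute at most $C\lambda_kn^{-4}$.

\subsection*{The bias}

Since $(1-\epsilon_i)^s=x_s^i$, Lemma~\ref{Lm} gives
\[
\sum_{i=1}^D\omega_i\sum_jp_j((1+\epsilon_i)\lambda_k)\,\gamma_{\epsilon_i}[g_k^t](j)=\sum_{s\ge1}(1-Q(x_s))\,\hat g_s^2,
\]
where $\hat g_s$ are the Charlier coefficients of $g_k^t(Y_k)$. By Lemma~\ref{Lp}, the right side differs from $v_k^t$ by at most $2e^{-cD^2/\ell}v_k^t$.

Each inner sum on the left has non-negative terms and is at most $v_k^t$. By \eqref{H2}, the left side therefore differs from $\rE[h[g_k^t](Y_k')]$ by at most $e^{3D}(e^{-4D}v_k^t+C\lambda_kn^{-4})$. Summing over $k$, we obtain
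\begin{equation}\label{bias}
\big|\rE[\hat W(g^t)]-(1+t^2)\big|\le Ce^{-cD^2/\ell}.
\end{equation}

\subsection*{The variance}

Write $\gamma_{\epsilon_i}[g_k^t]=(\theta_k^t)^2\gamma_{\epsilon_i}[\iota]+\gamma$. Since $\gamma_{\epsilon_i}[\iota]$ is linear, \eqref{H1} implies
\[
\rV\Big[\sum_jH_i(Y'_k,j)\,(\theta_k^t)^2\gamma_{\epsilon_i}[\iota](j)\Big]\le e^{CD}(\theta_k^t)^4\lambda_k\le e^{CD}\kappa_k^t.
\]
With $\Phi=f_k(U_0+U_1)-f_k(U_0+U_2)$, the remainder is
\[
\gamma(j)=\rE\big[\tfrac12\Phi^2+\theta_k^t(U_1-U_2)\Phi\big].
\]
When $j$ is Poisson with mean $\mu=(1+\epsilon_i)\lambda_k$, both $U_0+U_1$ and $U_0+U_2$ have the law of $Y_k$. The inequalities of Jensen and H\"older, together with \eqref{lin}, then give
\[
\sum_jp_j(\mu)\gamma(j)^2\le C\big(\kappa_k^t+v_k^t\sqrt{\kappa_k^t}\big).
\]
By the Cauchy--Schwarz inequality, \eqref{H1}, and \eqref{H2},
\[
\rE\Big[\Big(\sum_jH_i(Y'_k,j)\gamma(j)\Big)^2\Big]\le e^{CD}\sum_j\rE\big[|H_i(Y'_k,j)|\big]\gamma(j)^2\le e^{CD}\big(\kappa_k^t+v_k^t\sqrt{\kappa_k^t}+\lambda_kn^{-4}\big).
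\]
Summation over $i$ costs a further factor $e^{6D}$. Using independence of the boxes and \eqref{sums}, we arrive at
\begin{equation}\label{var}
\rV[\hat W(g^t)]\le e^{CD}u^{-1/2}\le u^{-1/4},
\end{equation}
provided that $c_0$ is small enough.

\subsection*{Proof of (\ref{upper})}

Combine \eqref{bias} and \eqref{var} with Chebyshev's inequality. Outside an event of probability $Cu^{-1/8}$, we have
\[
|\hat W(g-tn^{-1/2}\iota)-(1+t^2)|\le\eta:=Ce^{-cD^2/\ell}+u^{-1/16},\qquad t=-1,0,1.
\]
As $u\le n$, we have $\eta\le C\exp(-c\ln^2u/\ell)$, and the lower bound on $u$ ensures $\eta\le1/4$. The quadratic polynomial $t\mapsto\hat W(g-tn^{-1/2}\iota)$ thus has coefficients within $2\eta$ of those of $1+t^2$. Hence $\hat W(\iota)>0$, and the minimum $\hat V_u$ equals $1+O(\eta)$. By Lemma~\ref{Lv}, $\rV[S]=1+O(u^{-1/4})$, and \eqref{upper} follows. \qed

\section{Proof of Theorem \ref{tm2}}

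Put $u=\max(u_n,\ell^8)$. Replacing $u_n$ by $u$ can only shrink the class of models, and changes $\ln^2u_n/\ell$ by $o(1)$. We take the exponent $c$ in the theorem small, and at most $1/20$.

\subsection*{Two priors}

Apply Lemma~\ref{La} with $d=\lceil5\ln u\rceil$. By the Hahn--Banach theorem, there is a signed measure $\nu=\nu_+-\nu_-$ on $I$ such that
\[
\nu_+(I)+\nu_-(I)\le1,\qquad\nu(I)=\Delta,\qquad\int\frac{p_j}v\,d\nu=0\quad\text{for }|j-r|\le d.
\]
Define the measures $M_\pm$ and the numbers $V_\pm$ by
\[
M_\pm(dx)=\frac{u^2\nu_\pm(dx)+u\,\delta_{r/8}(dx)+u\,\delta_{8r}(dx)}{v(x)},\qquad V_\pm=\int v\,dM_\pm=u^2\nu_\pm(I)+2u.
\]
The two atoms add little to the variance. Their role is to hide the difference between $M_+$ and $M_-$ in the counts $\hat N_j$ with $|j-r|>d$.

On $[r/8,8r]$ we have $p_r\ge e^{-5r}\ge n^{-1/4}$ for large $n$. By \eqref{mills}, the total mass of $M_\pm$ is at most $Cu^2n^{1/4}=o(\sqrt n)$. So a Poisson point process with intensity $M_\pm$ has at most $\sqrt n$ points, outside an event of probability $o(1)$ on which we choose the model arbitrarily.

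Reserve $\lceil n/(10\ell)\rceil$ fixed boxes. Assign the points of the process as loads to distinct boxes, chosen uniformly among the unreserved ones, and give the other unreserved boxes load zero. The reserved boxes share the remaining probability equally. Their loads lie in $[9\ell,10\ell]$, so that $\beta\le10\ell$. This defines two priors on $(q_k)$.

At a reserved load, both $v$ and $p_r$ are at most $2^re^{-9\ell/2}\le n^{-4}$. The sum of $v$ over the point process has mean $V_\pm\in[2u,2u^2]$ and variance at most $V_\pm$. By \eqref{mills}, with probability tending to one, $nb=\sum_k\lambda_kp_r(\lambda_k)\le C\ell u^2$, and hence $nb^2=o(1)$. Chebyshev's inequality and Lemma~\ref{Lb} now show that, with prior probability tending to one,
\begin{equation}\label{conc}
|\rV[S]/V_\pm-1|\le\eta:=u^{-1/8}.
\end{equation}
In particular, $\rV[S]\ge u$ on this event.

\subsection*{The priors cannot be distinguished}

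The unreserved boxes have total probability $o(1)$. By Lemma~\ref{Ld}, we may replace their counts by conditionally independent Poisson variables, at a cost $o(1)$ in total variation. By the marking theorem, the numbers of unreserved boxes with exactly $j$ balls, $j\ge1$, are then independent Poisson variables with means
\[
m_j^\pm=\int p_j\,dM_\pm.
\]
Given these numbers, the labels of the boxes are uniformly random, and the remaining balls are spread uniformly over the reserved boxes. This conditional law is the same for both priors.

For $|j-r|\le d$, we have $m_j^+=m_j^-$. In general, $p_j(x)/p_r(x)=x^{j-r}r!/j!$. For $j=r+i$ with $i>d$, relation \eqref{mills} gives
\[
|m_j^+-m_j^-|\le32u^2(2r)^i\frac{r!}{j!},\qquad m_j^\pm\ge cu(8r)^i\frac{r!}{j!},\qquad\frac{r!}{j!}\le r^{-i}.
\]
For $j=r-i$ with $i>d$, it gives
\[
|m_j^+-m_j^-|\le32u^2(2/r)^i\frac{r!}{j!},\qquad m_j^\pm\ge cu(8/r)^i\frac{r!}{j!},\qquad\frac{r!}{j!}\le r^{i}.
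\]
Consequently,
\[
\sum_j\Big(\sqrt{m_j^+}-\sqrt{m_j^-}\Big)^2\le\sum_j\frac{(m_j^+-m_j^-)^2}{m_j^++m_j^-}\le Cu^3\sum_{i>d}2^{-i}\to0.
\]
The Hellinger affinity of the two Poisson sequences thus tends to one. Hence the laws of $(Z_k)$ under the two priors are at total variation distance $o(1)$.

\subsection*{Proof of (\ref{lower})}

We may assume $\epsilon_n<1$. By \eqref{conc}, under each prior the estimator lies between $(1-\epsilon_n)(1-\eta)V_\pm$ and $(1+\epsilon_n)(1+\eta)V_\pm$ with probability at least $2/3-o(1)$. Since the two laws are close, the two intervals intersect for large $n$. Therefore
\[
\epsilon_n+\eta\ge\frac{V_+-V_-}{V_++V_-}\ge\frac\Delta{1+4/u}.
\]
We have $d^2/r\le C\ln^2u/\ell$, so Lemma~\ref{La} gives $\Delta\ge c\exp(-C\ln^2u/\ell)$. If $u$ is at most a sufficiently small power of $n$, then $\eta$ is negligible compared with this bound, and \eqref{lower} follows. If $\ln u_n/\sqrt\ell\to0$, then $\Delta\to1$ by the same lemma, and hence $\liminf\epsilon_n\ge1$. \qed

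\section{Proof of Corollary \ref{coro}}\label{PC}

Assume \eqref{thr}. By Lemma~\ref{Lb}, for large $n$ all models in $\mathcal M_n$ satisfy \eqref{cond} with $a=0$ and $u=\sqrt{u_n}$. Theorem~\ref{tm1} gives uniform consistency. Relation \eqref{stud} follows from Lemma~\ref{Lc} and Slutsky's theorem, applied along arbitrary sequences of models.

If \eqref{thr} fails, then $\ln^2u_n/\ell$ is bounded along a subsequence. On that subsequence, \eqref{lower} excludes uniform consistency.

Finally, let $\ln u_n/\sqrt\ell\to0$ and suppose that \eqref{stud} holds. On the models with $\rV[S]\ge\max(u_n,\ell^8)$, the standardized statistic is also uniformly asymptotically normal, by Lemmas~\ref{Lb} and~\ref{Lc}. Dividing one statistic by the other, we find a constant $L$ such that, for large $n$ and all these models,
\[
\rP\big(L^{-1}\le\hat V/\rV[S]\le L\big)\ge2/3.
\]
Then $\hat V/L$ has relative error at most $1-L^{-2}$ with probability at least $2/3$. This contradicts the last assertion of Theorem~\ref{tm2}. \qed

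\vspace{2mm}
\noindent\textbf{Remark.}
For bounded scores, the parameter $u$ can be chosen from the data. Let $u_0=e^{C_1\sqrt\ell}$ with a large absolute constant $C_1$, and assume \eqref{thr}. By a union bound, the following holds with probability $1-O(u_0^{-1/8})$. The pilot estimate $\hat V_{u_0}$ is within a factor $2$ of $\rV[S]$, and the error bound in \eqref{upper} is met for all $u=e^i$, $i\in\mathbb N$, between $u_0$ and $\min(n,\sqrt{\rV[S]})$. Taking $i=\lfloor\frac13\ln\hat V_{u_0}\rfloor$ gives relative error at most $C\exp(-c\ln^2\rV[S]/\ell)$ on this event.

\vspace{2mm}
\noindent\textbf{Remark.}
Since \eqref{est} is a quadratic form in the scores, it also estimates covariances. Let $\Sigma$ be the covariance matrix of a fixed number $p$ of statistics with scores bounded by one, for example $\hat N_{r_1},\ldots,\hat N_{r_p}$. Suppose that $\max_kq_k\le1/2$ and that the least eigenvalue of $\Sigma$ is at least $u_n$, where $u_n\le n$ satisfies \eqref{thr}. Every linear combination whose coefficients have absolute sum one has scores bounded by one and variance at least $u_n/p$. Let $\hat\Sigma$ be the matrix of the form \eqref{est} with $u=\sqrt{u_n/p}$. Applying Theorem~\ref{tm1} to the directions $\Sigma^{-1/2}(e_i+e_j)$, $i\le j$, we see that $\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}$ converges in probability to the identity matrix.

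\end{document}
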